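# A NEYMAN–PEARSON LAW FOR TRANSDUCTIVE CONFORMAL PREDICTION WITH CALIBRATION CLASS PROPORTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transductive conformal predictors adapt their scores to the pooled calibration and query images before setting a threshold. Conf-OT does this by optimal transport, and its fit reads the calibration labels only through their class proportions. It is known to lose coverage quadratically under small label shifts and to fail on particular i.i.d. examples. We ask how much coverage *any* use of the same information can lose, and how close transport comes to that limit. We prove that miscoverage is at most the power of the Neyman–Pearson test between the calibration and query label histograms. With any finite number of Sinkhorn iterations, Conf-OT attains this bound up to one calibration rank, in a model where split conformal prediction is valid under every label shift. For i.i.d. data with $K$ classes, $N$ calibration points and $M$ queries, the worst shortfall at level $\alpha\le1/4$ is asymptotically $0.636\sqrt{\alpha K(1/N+1/M)}$. Under proportional stratification it is at most $\alpha/N$. Finally, after $T$ iterations, multiplying the odds threshold of a class with $N_y$ calibration points by $(1+1/N_y)^{2T}$ restores finite-sample coverage on exchangeable data. No smaller exponent does.

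## 1 INTRODUCTION

Split conformal prediction (SCP) turns fixed scores into label sets that miss the truth with probability at most $\alpha$ (Vovk et al., 2005). The scores may also be adapted to the unlabeled pool of calibration and query inputs, provided the pool is treated symmetrically (Gazin et al., 2024).

Methods for vision–language models often use one further piece of information, the class proportions of the calibration set. Conf-OT imposes them as a transport marginal (Silva-Rodríguez et al., 2025a). SCA-T uses them to regularize a fitted classifier (Silva-Rodríguez et al., 2025b).

This information has a cost. Anonymous (2026) writes pooled transport as a class bias and derives a locally quadratic coverage loss under label shift in a symmetric population model. That paper also estimates a loss of order $K/N$ without shift, for diffuse posteriors. Chopra (2026) constructs i.i.d. examples in which the coverage of transport is close to zero. These results leave open what Conf-OT does guarantee for a given query batch. They also leave open whether transport is a mild or a harmful way to use class proportions.

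We answer both questions with one formula (Sec. 3). Compare the calibration label histogram with the unobserved query label histogram, and form the most powerful test between them at level about $\alpha$. Its power bounds the miscoverage of every method that fits scores from the pool and the calibration proportions. Transport reaches the bound because, for an accurate classifier, Sinkhorn scaling computes this test. It orders the classes by their likelihood ratio, and the conformal threshold discards the classes at the top. One model produces this behavior for all histograms at once, so it turns even sampling noise into undercoverage.

The paper makes three contributions.

- We determine the worst-case miscoverage of these methods up to one calibration rank, with or without label shift, and show that pooled transport is extremal (Theorem 1).
- We find the i.i.d. worst case with its leading constant. We also prove that the order $K/N$ holds, up to a logarithm, for scores with bounded density (Theorems 2 and 3).
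- We give a correction that is valid in finite samples and needs only the original transport fit, and we prove that its exponent is optimal (Theorem 4).

## 2 Related Work

**Reuse of calibration counts.** The closest work is Chopra (2026). It gives a monotonicity criterion under which count-dependent scores are valid, and transport lies outside that criterion. It shows near-zero coverage for one-cycle and converged transport, using perfect classifiers with one boosted logit. Our extremal model is a calibrated variant of those examples. It also restores validity by refitting with each candidate label added to the counts, and it observes near-nominal coverage on stratified benchmarks. The possibility of failure and the refitting remedy are therefore known. To our knowledge, the universal bound, its attainment by transport, the resulting rates and the optimal one-fit exponent are new.

**Coverage under changing proportions.** Worst-case coverage of a fixed score over a divergence ball is studied by Cauchois et al. (2024). Bhattacharyya & Barber (2024) treat fixed scores and fixed group sizes by exchanging a query with a calibration point of the same group. We borrow that exchange for Lemma 1. A fixed score can be unfavorable for a shift chosen in advance, but it remains valid on i.i.d. data. Transport adapts to whichever histogram occurs.

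**Tuning and stability.** Zeng et al. (2025) bound the cost of tuning on calibration data by the complexity of the tuned family. Theorems 1 and 2 place no restriction on that family. Our correction follows the idea of enclosing a full conformal set by a stability bound (Ndiaye, 2022). The bound we use is a form of the projective nonexpansiveness of matrix scaling (Franklin & Lorenz, 1989).

## 3 Class Proportions and Worst-Case Coverage

We first define the information available to the fit. We then bound its cost for each pair of histograms and average over i.i.d. labels.

### 3.1 Histogram rules and pooled transport

There are $K\ge2$ classes and $n=N+M$ pairs $(X_i,Y_i)$, of which the first $N$ are used for calibration. Class $y$ has $N_y$ calibration points and $M_y$ queries. Write
$$n_y=N_y+M_y,\qquad m_y=N_y/N,\qquad v_y=M_y/M.$$
We assume the following throughout.

**(W)** Given all labels, the joint law of the inputs is invariant under permutations that preserve labels.

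This holds for independent sampling under any label shift. It also holds when a fixed data set is split at random within classes.

A *histogram rule* is any measurable map from the unordered pool $\{X_1,\dots,X_n\}$ and the counts $(N_y)$ to a score function $s(x,y)$. Conf-OT and SCA-T are histogram rules. Put
$$a=\lfloor\alpha(N+1)\rfloor,\qquad \alpha_-=(a-1)/N,\qquad \alpha_+=a/N,$$
and assume $a\ge1$. The usual conformal threshold $\hat q$ is the $a$-th largest calibration score, and $\mathcal C(x)=\{y:s(x,y)\le\hat q\}$. The miscoverage given the labels is
$$\mathrm{err}=\frac1M\sum_{j>N}P\big(Y_j\notin\mathcal C(X_j)\mid Y_1,\dots,Y_n\big).$$

For logits $\ell$ and temperature $\tau$, let $A_k(x)=\exp(\ell_k(x)/\tau)$ and $A_{ki}=A_k(X_i)$. Up to a common factor, the class scalings of Conf-OT are
$$r_k^{(1)}=\frac{N_k}{\sum_iA_{ki}},\qquad r_k^{(t+1)}=N_k\Psi_k(r^{(t)}),\qquad \Psi_k(r)=\Big(\sum_{i=1}^n\frac{A_{ki}}{\sum_lr_lA_{li}}\Big)^{-1}.\tag{1}$$
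With $r=r^{(T)}$, the transported probabilities are $p_k(x)\propto r_kA_k(x)$. The case $T=\infty$ denotes the converged scaling, determined by $\sum_ip_k(X_i)=nm_k$ (Sinkhorn, 1967). We use the LAC score $1-p_y(x)$ (Sadinle et al., 2019). It gives the same sets as the odds
$$o_r(x,y)=\frac{\sum_{k\ne y}r_kA_k(x)}{r_yA_y(x)}.$$

### 3.2 The Neyman–Pearson law

Exchanging a query with a calibration point of the same class changes neither the pool nor the counts. A histogram rule cannot detect the exchange.

**Lemma 1 (Exchange).** *Let $S_i=s(X_i,Y_i)$ and $R_i=\#\{l\le N:S_l\ge S_i\}$. Condition on the labels, and let $u_y$ be the probability that a query of class $y$ is missed. For every calibration index $i$ of that class,*
$$P(R_i\le a-1)\le u_y\le P(R_i\le a).$$

The classes thus share a budget of $a$ calibration ranks. The worst allocation is described by the power of the most powerful level-$t$ test of $m$ against $v$:
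$$\mathrm{NP}_t(m,v)=\max\big\{\langle v,f\rangle:\ f\in[0,1]^K,\ \langle m,f\rangle\le t\big\}.$$
By the Neyman–Pearson lemma, a maximizer fills the classes in decreasing order of $v_y/m_y$.

To see that transport finds this allocation, define a model $\mathcal M_\varepsilon$ for $0<\varepsilon\le1/2$. Inputs $X=(\tilde Y,U)$ are independent given the labels. Here $U$ is uniform on $[0,1]$, and we set $\theta=\varepsilon(1+\varepsilon U)$. Given $Y$ and $U$, the variable $\tilde Y$ has probability proportional to $1$ at $Y$ and to $\theta$ at each other class. Let $A_k(X)=1$ for $k=\tilde Y$, and $A_k(X)=\theta$ otherwise.

This model is class-symmetric, and its softmax is the exact posterior under a uniform prior. The untransported true-label score has the same law in every class. SCP therefore has $\mathrm{err}\le\alpha$ for every label sequence.

**Theorem 1 (Neyman–Pearson law).**

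*(a) Under (W), every histogram rule satisfies*
$$\mathrm{err}\le\mathrm{NP}_{\alpha_+}(m,v).\tag{2}$$

*(b) Suppose every class occurs in the calibration set. For every finite $T\ge1$, Conf-OT in the model $\mathcal M_\varepsilon$ satisfies*
$$\liminf_{\varepsilon\to0}\ \mathrm{err}\ \ge\ \mathrm{NP}_{\alpha_-}(m,v)\ \ge\ (1-1/a)\,\mathrm{NP}_{\alpha_+}(m,v).\tag{3}$$

*(c) In the setting of (b), let $T=\infty$ and $\mathcal Y_+=\{y:v_y>m_y\}$. Then (3) holds if $m(\mathcal Y_+)\ge\alpha_-$ or $v(\mathcal Y_+)=1$. In all cases the lower limit is at least $\alpha_-$.*

Thus no use of the pool and the class proportions, even an adversarial one, has a worst case more than one rank beyond that of a single Sinkhorn iteration. Three consequences follow.

*Stratification protects every histogram rule.* By (2), $\mathrm{err}\le\alpha_+\max_y v_y/m_y$. When $v=m$, this gives $\mathrm{err}\le\alpha+\alpha/N$.

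*The worst loss under shift is linear.* For $v=m+\delta$,
$$\mathrm{NP}_t(m,v)-t=\max\{\langle\delta,f\rangle:f\in[0,1]^K,\ \langle m,f\rangle=t\}.$$
This scales linearly with $\delta$ and does not involve the query fraction $M/n$. The loss derived by Anonymous (2026) is quadratic in $\delta$ and proportional to $M/n$. That expansion describes a fixed model, and Theorem 1 shows that it is not uniform even over calibrated symmetric models.

*Small batches can lose all coverage.* Take i.i.d. uniform labels with $M<\alpha K$, and let $N\to\infty$. The query classes then hold less than a fraction $\alpha_-$ of the calibration set, so $\mathrm{NP}_{\alpha_-}=1$. This recovers the collapse found by Chopra (2026), for every $T$ and every such batch size.

### 3.3 The cost of sampling noise

On i.i.d. data, $m$ and $v$ differ only by chance. The natural scale of the difference is
$$\rho=\sqrt{K(1/N+1/M)}.$$
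Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $z_*\approx0.612$ be the positive root of $\phi(z)=2z\bar\Phi(z)$, and put $c_*=\phi(z_*)/\sqrt{\bar\Phi(z_*)}\approx0.636$.

**Theorem 2 (Sharp loss without shift).** *Let the $n$ pairs be i.i.d.*

*(a) Every histogram rule satisfies $\mathbb E\,\mathrm{err}\le\alpha_++\rho\sqrt{\alpha_+}+\rho^2$.*

*(b) Fix $\alpha\le1/4$. If $K\to\infty$, $\rho\to0$ and $K\log K=o(N)$, then*
$$\sup\ \mathbb E\,\mathrm{err}=\alpha+(c_*+o(1))\,\rho\sqrt\alpha.\tag{4}$$
*The supremum is over all data laws and all histogram rules. Equation (4) also holds when the rule is fixed to be Conf-OT, for each $T\in\{1,2,\dots,\infty\}$.*

A large calibration set does not remove the loss, because $\rho$ also contains $K/M$. The least favorable prior in the proof has many equally rare classes, and transport discards the 27% of them that are most over-represented among the queries. This fraction is $\bar\Phi(z_*)$. It solves the same optimization as Kelley's (1939) rule for choosing extreme groups in item analysis.

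### 3.4 Scores with bounded density

The scores in $\mathcal M_\varepsilon$ are tightly concentrated. When they are spread out, stopping after finitely many iterations gives a faster rate for every batch size.

**Theorem 3 (Smooth scores).** *Let the pairs be i.i.d., with $N\ge K$ and $T<\infty$. Suppose that $\log o_r(X,y)$ has density at most $L$ given $Y=y$, for every $y$ and every $r\ge0$ with $0<r_y<\sum_kr_k$. For every $M$, Conf-OT satisfies*
$$\mathbb E\,\mathrm{err}\le\alpha+\frac{(6LT+1)K+8\Lambda}{N+1},\qquad \Lambda=(K+1)\log\frac{32e(N+1)}{K+1}.$$
*Conversely, fix $K$, $T$ and $0<c<\min\{1-\alpha,\alpha(K-1)\}$. With $M=1$ and $LTK/N=c$, there are such laws for which $\mathbb E\,\mathrm{err}\to\alpha+c$ as $N\to\infty$.*

The assumption holds if, in each class, the scaled true-class logit has conditional density at most $L$ given the other logits. The theorem proves the order $K/N$ suggested by Anonymous (2026), up to a logarithm. It also shows that the factor $LT$ cannot be removed.

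## 4 Method

Adding the candidate label to the counts restores symmetry but requires $K$ transport fits. The next lemma controls all of these fits from the original one.

**Lemma 2 (One added count).** *Let $T<\infty$, $N_y\ge1$ and $g=1+1/N_y$. Let $r^+$ be the output of (1) on the same pool with $N_y$ replaced by $N_y+1$. For every $x$ and every $k$ with $N_k\ge1$,*
$$g^{-T}o_r(x,k)\le o_{r^+}(x,k)\le g^{T}o_r(x,k).$$

Both the query score and the threshold can move by this factor, which suggests the exponent $\kappa=2T$ below.

**Algorithm 1** Count-corrected pooled transport

**Require:** calibration logits and labels, query logits, level $\alpha$, iterations $T$, exponent $\kappa$
1. Run (1) on the pool to obtain $r=r^{(T)}$.
2. Let $\hat o$ be the $a$-th largest of $o_r(X_i,Y_i)$, $i\le N$.
3. For each query $x$, return $\{y:\ N_y=0\ \text{ or }\ o_r(x,y)\le(1+1/N_y)^\kappa\,\hat o\}$.

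**Theorem 4 (Optimal exponent).**

*(a) If the $n$ pairs are exchangeable and $\kappa\ge2T$, Algorithm 1 covers each query with probability at least $1-\alpha$.*

*(b) If $0\le\kappa<2T<\infty$ and $\alpha\le1/2$, this guarantee fails for some $N$ and some i.i.d. law with $K=3$ and $M=1$.*

*(c) For $T=\infty$, no finite $\kappa$ gives the guarantee for all i.i.d. laws.*

## 5 Worked Examples

We evaluate the formulas at $\alpha=0.1$ for sample sizes used by Anonymous (2026). These are calculations, and no new experiments were run.

**Stratified and independent splits.** The stratified DTD split has $K=47$, $N=M=846$ and $v=m$. Theorem 1 guarantees expected coverage of at least $1-84/846>0.900$ for every histogram rule. For i.i.d. samples of the same sizes, $\rho=1/3$, and the leading term of the worst shortfall in (4) is 6.7 percentage points. A stratified benchmark therefore cannot reveal this failure.

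**Dirichlet shifts.** Let $m$ be uniform and $v\sim\mathrm{Dir}(\beta\mathbf 1)$. Write $v$ as normalized Gamma variables and apply the law of large numbers. As $K\to\infty$,
$$\mathrm{NP}_\alpha(m,v)-\alpha\ \to\ x^\beta e^{-x}/\Gamma(\beta+1),$$
where $x$ is the upper $\alpha$-quantile of $\mathrm{Gamma}(\beta,1)$.

| | $\beta=1$ | $\beta=0.3$ | $\beta=0.1$ |
|---|---|---|---|
| Limiting worst-case loss | 0.230 | 0.443 | 0.706 |
| Largest loss in Table 12 of Anonymous (2026) | 0.181 | 0.354 | 0.567 |

The second row comes from Caltech101, with unequal class sizes and resampled queries, so the table compares scale only.

**Size of the correction.** At the published $T=3$, Algorithm 1 multiplies the odds threshold by 1.27 for a class with 25 calibration images. The factor is 1.015 for a class with 400.

## 6 Limitations

The upper bound (2) applies to any score, but attainment is proved for LAC in a limit of highly accurate classifiers. It does not predict the loss of a given backbone. At convergence, attainment requires the condition in Theorem 1(c). We do not know whether the logarithm in Theorem 3 is necessary. Algorithm 1 assumes exchangeability and does not correct population label shift. Its optimality concerns the exponent $\kappa$, rather than set size among all valid methods.

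## 7 Conclusion

Letting a transductive fit read the calibration class proportions can raise miscoverage to the Neyman–Pearson power between the two label histograms, and no further. Pooled transport reaches this limit up to one rank. The same formula gives near-nominal coverage under stratification, a square-root loss under independent sampling and a linear loss under label shift. For finitely many iterations and exchangeable data, one factor per class restores the conformal guarantee.

## A Proofs

### A.1 Lemma 1 (Exchange)

A query $j$ of class $y$ is missed exactly when $\#\{l\le N:S_l\ge S_j\}\le a-1$. Exchange $X_i$ and $X_j$. By (W) the joint law is unchanged. The fitted function $s$ is also unchanged, so the only effect on the scores is to exchange $S_i$ and $S_j$. Hence
$$u_y=P\big(R_i-1+\mathbf 1\{S_j\ge S_i\}\le a-1\big).$$
Bounding the indicator by $1$ and by $0$ gives the two inequalities. □

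### A.2 Theorem 1 (Neyman–Pearson law)

All probabilities in this subsection are conditional on the labels.

**Step 1. Upper bound.** At most $a$ calibration indices have $R_i\le a$, because the one with the smallest score among them counts all of them in its rank. Set $u_y=0$ for classes without queries. Summing Lemma 1 over the calibration indices gives $\sum_yN_yu_y\le a$. Thus $u\in[0,1]^K$ satisfies $\langle m,u\rangle\le\alpha_+$. Since $\mathrm{err}=\langle v,u\rangle$, part (a) follows.

The second inequality in (3) follows by multiplying an optimal level-$\alpha_+$ test by $1-1/a$.

**Step 2. Ties.** From now on all $N_k\ge1$ and the model is $\mathcal M_\varepsilon$. Let $G$ be the event that $\tilde Y_i=Y_i$ for all $i\le n$. Then $P(G)\to1$ as $\varepsilon\to0$. On $G$, the true-label odds are
$$o_i=\theta_i\,(\Sigma/r_{Y_i}-1),\qquad \Sigma=\sum_kr_k.\tag{5}$$

These are real-analytic functions of $(\theta_1,\dots,\theta_n)\in(0,\infty)^n$. For finite $T$ they are rational. For $T=\infty$, apply the analytic implicit function theorem to the marginal equations. Their Jacobian in $\log r$ is $\sum_i[\mathrm{Diag}\,p(X_i)-p(X_i)p(X_i)^\top]$, which is positive definite on $\mathbf 1^\perp$.

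Let $i\ne l$ be calibration indices, and suppose the class of $i$ contains a query $j$. Exchanging $\theta_i$ and $\theta_j$ leaves $r$ and $o_l$ unchanged and multiplies $o_i$ by $\theta_j/\theta_i$. So $o_i-o_l$ is not identically zero, and its zero set has Lebesgue measure zero. Given $G$, the vector $\theta$ has a density. Hence, almost surely on $G$, a calibration point whose class contains a query is tied with no other calibration point.

**Step 3. Reduction to an ordering.** Let $I$ consist of $a-1$ calibration indices with the largest odds, with ties broken by index. Let $f_y$ be the fraction of the class-$y$ calibration points that lie in $I$. Then $\langle m,f\rangle=\alpha_-$.

By Step 2, almost surely on $G$, every $i\in I$ whose class contains a query has $R_i\le a-1$. Averaging Lemma 1 within each such class gives $u_y\ge\mathbb E[f_y\mathbf 1_G]$. Therefore
$$\mathrm{err}\ge\mathbb E\big[\langle v,f\rangle\mathbf 1_G\big].\tag{6}$$
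The limits in the next two steps hold on $G$, uniformly in $U_1,\dots,U_n$.

**Step 4. Finitely many iterations.** As $\varepsilon\to0$, we have $A_{ki}\to\mathbf 1\{Y_i=k\}$. For this limiting matrix and positive $r$, $\Psi_k(r)=r_k/n_k$. Continuity and induction in (1) give
$$r_k^{(T)}\to(N_k/n_k)^T=\Big(1+\frac{M}{N}\frac{v_k}{m_k}\Big)^{-T}.\tag{7}$$
By (5), $o_i/\varepsilon$ converges to a strictly increasing function of $v_{Y_i}/m_{Y_i}$. For small $\varepsilon$, every point in a class with a larger ratio therefore outranks every point in a class with a smaller ratio.

Thus $f$ fills the classes in decreasing order of the ratio and has size $\alpha_-$. The Neyman–Pearson lemma gives $\langle v,f\rangle=\mathrm{NP}_{\alpha_-}(m,v)$. With (6), this proves (b).

**Step 5. Convergence.** Define the mass leaving and entering class $y$ by
$$\mathrm{out}_y=\sum_{i:Y_i=y}(1-p_y(X_i)),\qquad \mathrm{in}_y=\sum_{i:Y_i\ne y}p_y(X_i).$$
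The marginal equation reads $\mathrm{out}_y-\mathrm{in}_y=n_y-nm_y$.

Recall that $\theta_i\le2\varepsilon\le1$. Each term of $\mathrm{out}_y$ is at most $o_i\le2\varepsilon\Sigma/r_y$. Each term of $\mathrm{in}_y$ is at most $r_y\theta_i/(\theta_i\Sigma)=r_y/\Sigma$. So $\mathrm{out}_y\,\mathrm{in}_y\le2\varepsilon n^2$, and consequently $\mathrm{out}_y\to(n_y-nm_y)_+$.

Odds within a class differ by a factor of at most $1+\varepsilon$. Every point of class $y$ therefore satisfies
$$1-p_y(X_i)\to\Big(1-\frac{n}{N+Mv_y/m_y}\Big)_+.\tag{8}$$
This limit is zero outside $\mathcal Y_+$. On $\mathcal Y_+$ it is positive and strictly increasing in $v_y/m_y$.

Let $\varepsilon$ be small. If $m(\mathcal Y_+)\ge\alpha_-$, then $I$ lies within the classes of $\mathcal Y_+$, and $f$ is optimal as in Step 4. Otherwise $f=1$ on $\mathcal Y_+$. Then $\langle v,f\rangle\ge v(\mathcal Y_+)$, which settles the case $v(\mathcal Y_+)=1$. Moreover,
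$$\langle v,f\rangle-\alpha_-=\langle v-m,f\rangle=\sum_{y\notin\mathcal Y_+}(m_y-v_y)(1-f_y)\ge0.$$
The constant test shows that $\mathrm{NP}_{\alpha_-}\ge\alpha_-$, so $\langle v,f\rangle\ge\alpha_-$ in both cases. Equation (6) gives (c). □

### A.3 Theorem 2 (Sharp loss without shift)

Let $\pi$ be the class prior and $\sigma^2=1/N+1/M$, so that $\rho^2=K\sigma^2$.

**Step 1. Finite-sample bound.** For $t>0$, put $D_y=v_y-(1+t)m_y$. Since $\langle v,f\rangle=(1+t)\langle m,f\rangle+\langle D,f\rangle$, Theorem 1(a) gives
$$\mathbb E\,\mathrm{err}\le(1+t)\alpha_++\sum_y\mathbb E(D_y)_+.\tag{9}$$
Classes with $\pi_y\in\{0,1\}$ contribute zero. For the others, $D_y$ has mean $-\mu_y=-t\pi_y$ and variance $s_y^2\le(1+t)^2\sigma^2\pi_y$.

The inequality $(x-\mu)_+\le x^2/(4\mu)$ gives $\mathbb E(D_y)_+\le s_y^2/(4\mu_y)$. Hence
$$\mathbb E\,\mathrm{err}\le(1+t)\alpha_++\frac{(1+t)^2\rho^2}{4t}.$$
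The minimum over $t$ is $\alpha_++\rho^2/2+\rho\sqrt{\alpha_++\rho^2/4}$. This is at most the bound in (a).

**Step 2. Sharp upper bound.** For a standard normal $Z$, let $\gamma=\max_{z>0}z\,\mathbb E(Z-z)_+$. The derivative of the objective is $\phi(z)-2z\bar\Phi(z)$. It changes sign exactly once, because
$$z\bar\Phi(z)/\phi(z)=\int_0^\infty e^{-x-x^2/(2z^2)}\,dx$$
increases from $0$ to $1$. Thus $\gamma=z_*^2\bar\Phi(z_*)$ and $2\sqrt\gamma=c_*$. By scaling, $\mathbb E(sZ-\mu)_+\le\gamma s^2/\mu$ for all $s,\mu>0$.

We use the mean central limit theorem (Goldstein, 2010). For independent centered $\xi_i$ with total variance $s^2$, the Wasserstein-1 distance between $\sum_i\xi_i$ and $sZ$ is at most $s^{-2}\sum_i\mathbb E|\xi_i|^3$.

The centered summands of $D_y$ are bounded by $(1+t)\sigma^2$, so this distance is at most $(1+t)\sigma^2$. The positive part is 1-Lipschitz, and (9) becomes
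$$\mathbb E\,\mathrm{err}\le(1+t)\alpha_++\frac{\gamma(1+t)^2\rho^2}{t}+(1+t)\rho^2.$$
Take $t=\rho\sqrt{\gamma/\alpha}$ and use $\alpha_+\le\alpha+\rho^2$. The result is $\alpha+c_*\rho\sqrt\alpha+O(\rho^2)$, uniformly over laws and rules.

**Step 3. A least favorable prior.** Since $\bar\Phi(z_*)>1/4$, we can fix $h$ with $\alpha/\bar\Phi(z_*)<h<1$. Give mass $w=h/(K-1)$ to each class $y<K$ and mass $1-h$ to class $K$. Define
$$Z_y=\frac{v_y-m_y}{\sigma\sqrt w},\qquad H=\{y<K:Z_y>z_*\}\subseteq\mathcal Y_+.$$

The variables $Z_1,\dots,Z_{K-1}$ are exchangeable and centered, with variance $1-w$ and pairwise covariance $-w$. The pair $(Z_1,Z_2)$ is a sum of independent centered vectors whose coordinates are bounded by $\sigma/\sqrt w\le\rho/\sqrt h\to0$. By the Lindeberg theorem, it converges to two independent standard normals.

A variance calculation then gives $(K-1)^{-1}\sum_{y<K}F(Z_y)\to\mathbb EF(Z)$ in probability for every bounded, almost everywhere continuous $F$. Since $\mathbb EZ_y^2\le1$, truncation extends this to $F(z)=z\mathbf 1\{z>z_*\}$. Also $\mathbb E\|m-\pi\|_1\le\sqrt{K/N}\to0$. Therefore, in probability,
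$$m(H)\to h\bar\Phi(z_*)>\alpha,\qquad \frac{v(H)-m(H)}{\rho}\to\sqrt h\,\phi(z_*).\tag{10}$$

**Step 4. Lower bound for transport.** Use the class-conditional laws of $\mathcal M_\varepsilon$, and consider a label sequence with all $N_y\ge1$. For every $T\le\infty$, Theorem 1 gives $\liminf_{\varepsilon\to0}\mathrm{err}\ge\alpha_-$.

If also $m(H)\ge\alpha_-$, then the condition of Theorem 1(c) holds and the test $\alpha_-\mathbf 1_H/m(H)$ is feasible. In that case
$$\liminf_{\varepsilon\to0}\mathrm{err}\ge\alpha_-+\alpha_-\frac{v(H)-m(H)}{m(H)}.$$

Some class is absent from calibration with probability at most $Ke^{-hN/K}+e^{-(1-h)N}$. This is $o(\sqrt{K/N})=o(\rho)$, because $\log K=o(N/K)$. In addition, $\alpha-\alpha_-\le2/N=o(\rho)$.

For each $(K,N,M)$, average over the finitely many label sequences and let $\varepsilon\to0$. The gain over $\alpha_-$ is nonnegative, so (10) and Fatou's lemma yield
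$$\liminf\frac{\sup\mathbb E\,\mathrm{err}-\alpha}{\rho}\ge\frac{\alpha\,\phi(z_*)}{\sqrt h\,\bar\Phi(z_*)}.$$
Letting $h\downarrow\alpha/\bar\Phi(z_*)$ gives $c_*\sqrt\alpha$. □

### A.4 Lemma 2 (One added count)

The map $\Psi$ in (1) is coordinatewise nondecreasing and homogeneous of degree one. The modified counts satisfy $N_k\le N_k^+\le gN_k$ for all $k$. Induction gives
$$r^{(t)}\le r^{+(t)}\le g^t\,r^{(t)}$$
coordinatewise. The numerator and the denominator of the odds are therefore each multiplied by a factor in $[1,g^T]$. □

### A.5 Theorem 3 (Smooth scores)

**Step 1. A symmetric comparison.** By symmetry it suffices to consider query $N+1$. Let $N_y^+$ be the label counts of the first $N+1$ points, and let $r^+$ be the fit with these counts. Write $o_i^+=o_{r^+}(X_i,Y_i)$, and let $Q$ be the $(N+1-a)$-th smallest of $o_1^+,\dots,o_{N+1}^+$. At most $a$ of these values exceed $Q$. Also, $Q$ is at most the conformal threshold computed from $o_1^+,\dots,o_N^+$.

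For $N_y^+\ge2$, put $g_y=N_y^+/(N_y^+-1)$. Apply Lemma 2 to the query and to the threshold. If Conf-OT misses the query, then either its class has $N_y^+=1$ or $o^+_{N+1}>g_{Y_{N+1}}^{-2T}Q$.

The counts $N_y^+$, the fit $r^+$ and the value $Q$ are symmetric in the first $N+1$ pairs. Exchangeability gives
$$\mathbb E\,\mathrm{err}\le\frac{a+K+\mathbb EV}{N+1},$$
where
$$V=\sup_{r\ge0,\,q\ge0}\ \sum_{i\le N+1:\ N^+_{Y_i}\ge2}\mathbf 1\big\{r_{Y_i}>0,\ \ g_{Y_i}^{-2T}q<o_r(X_i,Y_i)\le q\big\}.$$

**Step 2. Points near the threshold.** Condition on the labels. For fixed $(r,q)$, the density assumption bounds the mean of the sum by
$$\sum_{y:\,N_y^+\ge2}2LT\,N_y^+\log g_y\le3LTK.$$
Here we used $x\log(x/(x-1))\le2\log2$ for $x\ge2$.

After clearing denominators, each indicator is determined by the signs of two quadratic polynomials in the $K+1$ variables $(r,q)$. Warren's bound states that $s\ge k$ polynomials of degree at most $d$ in $k$ variables have at most $(8eds/k)^k$ sign patterns (Goldberg & Jerrum, 1995). There are thus at most $e^\Lambda$ indicator vectors, each with Euclidean norm at most $\sqrt V$.

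By the sub-Gaussian maximal inequality, their expected maximal Rademacher sum is at most $\sqrt{2\Lambda V}$. Symmetrization costs a factor of two (Boucheron et al., 2013). With Jensen's inequality,
$$\mathbb EV\le3LTK+2\sqrt{2\Lambda\,\mathbb EV}\le3LTK+\tfrac12\mathbb EV+4\Lambda.$$
Hence $\mathbb EV\le6LTK+8\Lambda$. Since $a/(N+1)\le\alpha$, the upper bound follows.

**Step 3. Necessity of $LTK/N$.** Take uniform labels and $X=(Y,U)$ with $U$ uniform on $[0,1]$. Let $A_Y(X)=1$, and let $A_k(X)=\varepsilon e^{U/L}$ for $k\ne Y$. Then $\log o_r(X,Y)$ equals $U/L$ plus a class constant, so the density assumption holds.

As $N\to\infty$, all classes occur with probability tending to one. Let the single query have class $y$, and put $g=1+1/N_y$. The derivation of (7) applies, so $r_y\to g^{-T}$ and the other scalings tend to $1$ as $\varepsilon\to0$. In this limit the scores are ordered as $U_i+d\,\mathbf 1\{Y_i=y\}$, where
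$$d=L\log\frac{(K-1)g^T}{K-2+g^{-T}}.$$
With $LTK/N=c$, we have $d\to cK/(K-1)$ in probability as $N\to\infty$.

The empirical threshold converges to the corresponding mixture quantile. The limiting miss probability $u$ of the query therefore solves
$$\frac uK+\frac{K-1}{K}\Big(u-\frac{cK}{K-1}\Big)=\alpha.$$
The restriction on $c$ keeps both tail probabilities in $(0,1)$, and the solution is $u=\alpha+c$. Choosing $\varepsilon$ small enough for each $N$ completes the proof. □

### A.6 Theorem 4 (Optimal exponent)

**Part (a).** Fix a query $j$, and let $r^+$ be the fit with its true label added to the counts. This fit is symmetric in the $N$ calibration pairs and the pair $j$. Their $N+1$ scores under $r^+$ are therefore exchangeable. If $\hat o^+$ is the conformal threshold under $r^+$, then $o_{r^+}(X_j,Y_j)\le\hat o^+$ with probability at least $1-\alpha$.

Suppose this event occurs. If $N_{Y_j}=0$, the algorithm includes $Y_j$ by definition. Otherwise, Lemma 2 with $g=1+1/N_{Y_j}$ gives
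$$o_r(X_j,Y_j)\le g^To_{r^+}(X_j,Y_j)\le g^T\hat o^+\le g^{2T}\hat o.$$
So $Y_j$ is again included.

**Part (b).** Choose $\alpha/2<w<\alpha$ and the prior $(w,w,1-2w)$. In the three classes, let the vector $A(X)$ equal
$$(1,\varepsilon,\varepsilon^2),\qquad(\varepsilon,1,\varepsilon^2),\qquad(\varepsilon^2,\varepsilon^2,1),$$
respectively. As $N\to\infty$, with probability tending to one, all classes occur and $\max(N_1,N_2)<a\le N_1+N_2$.

On this event, suppose the query has class 1, and put $g=1+1/N_1$. As in (7), $r\to(g^{-T},1,1)$ when $\varepsilon\to0$. The true-label odds divided by $\varepsilon$ tend to $g^T$, $g^{-T}$ and $0$ in the three classes. The $a$-th largest calibration value belongs to class 2. Hence
$$o_r(X_{N+1},1)/\hat o\to g^{2T}>g^\kappa,$$
and the query is missed. The same holds for a query of class 2. For large $N$ and then small $\varepsilon$, the miscoverage is at least $2w-o(1)>\alpha$.

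**Part (c).** Use $\mathcal M_\varepsilon$ with uniform labels, $K>1/\alpha$ and $M=1$. As $N\to\infty$, with probability tending to one, $1\le N_y<a$ for every class. On this event $\mathcal Y_+$ consists of the query's class alone. By (8), as $\varepsilon\to0$ the query's odds have a positive limit while $\hat o\to0$. The query is therefore missed for every finite $\kappa$. □
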